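\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}_{1,k}^m(\mathbb{C}^n)}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Universality of Rank One POVMs
for Quantum Tomography of Semi-Algebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Kech and Wolf on quantum tomography under prior information: if the differences of the admissible states are represented by a semi-algebraic set of dimension less than $k(m-1)$, then almost every choice of $k$ rank one POVMs with $m$ outcomes separates these states, and continues to do so after a small perturbation. The original proof computes ranks of Jacobians on pieces indexed by set partitions. We replace this computation by a count of the freedom in an orthonormal basis whose vectors are chosen one at a time in a suitable order.

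In particular, for $k$ generic von Neumann measurements on $\C^n$ we recover the sufficient conditions $k(n-1)>2\dim\cR$ for a semi-algebraic set $\cR$ of states and $k(n-1)>4r(n-r)-2$ for the states of rank at most $r\le n/2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A reader who knows the work of Kech and Wolf \cite{KW} and wants only the new argument can go straight to the proof of Lemma \ref{key} in Section \ref{technical}.

In quantum tomography an unknown state is inferred from measurement statistics. When the state is known to belong to a small subset of state space, few measurements may be enough, and one would like to know how few. Lower bounds come from topological obstructions \cite{HMW,KVW}. Upper bounds are often proved by counting dimensions, as was done for phase retrieval in \cite{BCE,CEHV}.

Such counts are harder when the measurement vectors have to form orthonormal bases or tight frames, since the vectors can no longer be varied independently. For pure states, Mondragon and Voroninski \cite{MV} showed that four generic bases suffice, and Jaming \cite{Jaming} gave four explicit ones. Three bases are too few in every dimension $n\ge3$ \cite{CHST,HK}. The main result of Kech and Wolf, their universality theorem \cite[Theorem VI.2]{KW}, covers arbitrary semi-algebraic sets and arbitrary rank one POVMs.

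The difficulty of that theorem lies in a codimension bound \cite[Lemma VI.1]{KW}. Its proof splits a solution set into pieces indexed by the partitions of the set of outcomes, adds commutator equations on each piece, and bounds the rank of the resulting Jacobian by an analysis of eigenvectors. We know of no other proof of the theorem in the literature. Here we prove it in full, including stability, without differentiating an equation or diagonalizing a matrix. The only outside input is the basic dimension theory of semi-algebraic sets.

Several ingredients of our proof are not new. The passage from the codimension bound to the theorem goes back to Balan, Casazza and Edidin \cite{BCE}. We take it from \cite{KW}, together with the compactness argument for stability and the corollaries. Choosing basis vectors successively is the classical way to bring a traceless matrix to zero diagonal \cite{Fillmore}. Closest to our count is that of Bendory, Dym, Edidin and Suresh \cite[Section 4.1]{BDES}, who view $SO(N)$ as a tower of sphere bundles to obtain a related bound. In our terms, they treat the real matrices $xx^T-yy^T$, with diagonal entries summed in blocks. What we add is an order of the basis vectors for which the count works for every hermitian matrix, with no degenerate cases.

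\textit{Outline.} Section \ref{prelim} contains the definitions and the facts on dimension that we use. Section \ref{idea} explains the argument, and Section \ref{stability} treats stability. In Section \ref{results} we state the codimension bound and the theorem, and we deduce the Whitney type bound and the bound for low rank. The two main statements are proved in Section \ref{technical}. The Appendix checks that ``almost all'' holds for each of the measures used in \cite{KW}.

\section{Preliminaries}\label{prelim}

We write $H(\C^n)$ for the real vector space of hermitian $n\times n$ matrices and $\|\cdot\|_2$ for the Hilbert--Schmidt or Euclidean norm. A state is a positive semidefinite matrix of trace one. For $\cR\subseteq H(\C^n)$ let $\Delta(\cR):=\{X-Y:X,Y\in\cR\}$. An element $U$ of the unitary group $U(m)$ is identified with the orthonormal basis $(u_1,\dots,u_m)$ formed by its columns. Recall that $\dim U(m)=m^2$.

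\subsection*{Measurement Schemes}

The terminology is that of \cite{KW}. A POVM with $m$ outcomes is a tuple $(Q_1,\dots,Q_m)$ of positive semidefinite matrices that sum to the identity. It has rank one if every $Q_j$ has rank one, which forces $m\ge n$. A measurement scheme $M$ is a finite tuple of POVMs. The linear map $h_M$ sends $X\in H(\C^n)$ to the list of the numbers $\tr(QX)$, where $Q$ runs through all matrices in all POVMs of $M$. For $m\ge n$, let $\cM$ be the set of schemes made of $k$ rank one POVMs with $m$ outcomes each. For $m=n$ these are the $k$-tuples of von Neumann measurements.

\begin{definition}
A scheme $M$ is $\cR$-complete if $h_M$ is injective on $\cR$. It is stably $\cR$-complete if there is $\kappa>0$ such that every scheme $M'$ with the same numbers of POVMs and outcomes, and with $\|h_M-h_{M'}\|<\kappa$ in operator norm, is $\cR$-complete. The POVMs of $M'$ may have any rank.
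\end{definition}

\begin{definition}
A semi-algebraic set $\cD\subseteq H(\C^n)\setminus\{0\}$ represents $\Delta(\cR)\setminus\{0\}$ if, for every scheme $M$, the map $h_M$ has a zero in $\cD$ whenever it has a zero in $\Delta(\cR)\setminus\{0\}$.
\end{definition}

\subsection*{Orthonormal Bases and Rank One POVMs}

We use Naimark's description of rank one POVMs. Let $\Pi:\C^m\to\C^n$ be the projection onto the first $n$ coordinates. A basis $U\in U(m)$ gives the POVM $Q_j=(\Pi u_j)(\Pi u_j)^\dagger$, and
\begin{align}\label{dilation}
\tr(Q_jX)=u_j^\dagger(X\oplus0)u_j,\qquad\text{where }X\oplus 0:=\Pi^\dagger X\Pi\in H(\C^m).
\end{align}
Every rank one POVM $(v_1v_1^\dagger,\dots,v_mv_m^\dagger)$ arises in this way, because the $n\times m$ matrix $(v_1,\dots,v_m)$ has orthonormal rows and can be completed to a unitary. Conversely, the $Q_j$ have rank one unless some $\Pi u_j$ vanishes, which happens only on a Haar null set.

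Let $\phi(\mathbf U)$ be the scheme obtained from $\mathbf U=(U_1,\dots,U_k)\in U(m)^k$. ``Almost all $M\in\cM$'' refers to the image of Haar measure under $\phi$; see also Appendix \ref{measure}.

\subsection*{Dimension of Semi-Algebraic Sets}

A subset of $\R^N$ is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semi-algebraic if its graph is. We put $\dim\emptyset=-\infty$ and use the following textbook facts \cite{BCR}.
\begin{enumerate}
\item[(D1)] Finite unions, products and closures of semi-algebraic sets are semi-algebraic, and so are their images under semi-algebraic maps. The dimension of a finite union is the maximum of the dimensions, and that of a product is their sum. Taking the closure preserves the dimension, and taking an image does not increase it \cite[Sections 2.2 and 2.8]{BCR}.
\item[(D2)] If $f:A\to B$ is a continuous semi-algebraic map whose fibres have dimension at most $d$, then $\dim A\le\dim B+d$ (immediate from \cite[Theorem 9.3.2]{BCR}).
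\item[(D3)] A semi-algebraic set is a finite union of smooth submanifolds, and its dimension is the largest of their dimensions \cite[Propositions 2.8.14 and 2.9.10]{BCR}. In particular, a semi-algebraic subset of $U(m)^k$ of dimension less than $km^2$ is Haar null.
\end{enumerate}

The unit sphere of $\C^l$ has dimension $2l-1$. A non-zero hermitian form cuts this down by at least one.

\begin{lemma}\label{sphere}
Let $X\in H(\C^m)$ and let $W\subseteq\C^m$ be a subspace of complex dimension $l$. If $v^\dagger Xw\neq0$ for some $v,w\in W$, then $S:=\{u\in W:\|u\|_2=1,\ u^\dagger Xu=0\}$ has dimension at most $2l-2$.
\end{lemma}
\begin{proof}
By polarization, the real polynomial $u\mapsto u^\dagger Xu$ is not identically zero on $W\simeq\R^{2l}$. Its zero set therefore has empty interior, and so has dimension at most $2l-1$. This zero set contains a copy of $(0,\infty)\times S$, embedded by $(t,u)\mapsto tu$.
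\end{proof}

\section{The Basic Idea}\label{idea}

By \eqref{dilation}, a rank one POVM fails to distinguish two states exactly when their difference, padded with zeros, has zero diagonal in the corresponding basis of $\C^m$. So we have to show that, for a fixed hermitian $X\ne0$, the equations
\begin{align}\label{diagonal}
u_j^\dagger Xu_j=0,\qquad j\in\{1,\dots,m\},
\end{align}
cost at least $m-1$ dimensions in $U(m)$. Then $k$ bases cost $k(m-1)$ dimensions, while letting $X$ vary over $\cD$ gains at most $\dim\cD$.

Choose $u_1,u_2,\dots$ in turn, each from the unit sphere of the orthogonal complement of its predecessors. By Lemma \ref{sphere}, each step costs one dimension as long as the form defined by $X$ is non-zero on that complement. This can fail early. If $X=e_1e_2^\dagger+e_2e_1^\dagger$ and $u_1=e_1$, for example, all the remaining equations hold automatically.

The remedy is to change the order. For any solution of \eqref{diagonal}, the matrix $U^\dagger XU$ has a non-zero entry $u_a^\dagger Xu_b$ off the diagonal. \emph{Choose $u_a$ and $u_b$ last.} Then both lie in the complement at each of the first $m-1$ steps, so the form cannot vanish there. The pair $(a,b)$ depends on the solution, but there are only finitely many pairs.

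\section{Stability}\label{stability}

Let $\cD$ represent $\Delta(\cR)\setminus\{0\}$. As in \cite[Section V]{KW}, we pass to the set
\begin{align}\label{K}
K:=\overline{\{X/\|X\|_2:X\in\cD\}}.
\end{align}
It is compact and does not contain $0$. By (D1), it is semi-algebraic with $\dim K\le\dim\cD$.

\begin{lemma}\label{stable}
If $h_M$ has no zero in $K$, then $M$ is stably $\cR$-complete.
\end{lemma}
\begin{proof}
By compactness there is $\kappa>0$ with $\|h_M(X)\|_2\ge\kappa$ for all $X\in K$. If $\|h_M-h_{M'}\|<\kappa$, then $h_{M'}$ has no zero in $K$, hence none in $\cD$, hence none in $\Delta(\cR)\setminus\{0\}$. So $h_{M'}$ is injective on $\cR$.
\end{proof}

\section{Quantum Tomography with Rank One POVMs}\label{results}

\subsection*{Universality}

For $X\in H(\C^m)$, let $Z(X)\subseteq U(m)$ be the set of solutions of \eqref{diagonal}. The following bound takes the place of \cite[Lemma VI.1]{KW}.

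\begin{lemma}\label{key}
If $X\neq0$, then $\dim Z(X)\le m^2-(m-1)$.
\end{lemma}

It yields the theorem of Kech and Wolf. As they point out, $\cR$ need not consist of states.

\begin{theorem}[Universality]\label{main}
Let $\cR\subseteq H(\C^n)$, and suppose that the semi-algebraic set $\cD$ represents $\Delta(\cR)\setminus\{0\}$ and satisfies $\dim\cD<k(m-1)$. Then almost every $M\in\cM$ is stably $\cR$-complete.
\end{theorem}

Both statements are proved in Section \ref{technical}. We first show how the bounds of \cite{KW} follow. For an arbitrary set $\cR$, we let $\dim\cR$ be the dimension of its real Zariski closure. For semi-algebraic sets this is the usual dimension \cite[Proposition 2.8.2]{BCR}.

\begin{corollary}\label{whitney}
Let $\cR\subseteq H(\C^n)$ with $2\dim\cR<k(m-1)$. Then almost every $M\in\cM$ is stably $\cR$-complete.
\end{corollary}
\begin{proof}
Let $\cR'$ be the Zariski closure of $\cR$ and take $\cD:=\Delta(\cR')\setminus\{0\}$. Since $\Delta(\cR')$ is a linear image of $\cR'\times\cR'$, we have $\dim\cD\le2\dim\cR$.
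\end{proof}

\subsection*{States of Bounded Rank}

Let $\mathcal P_r^n\subseteq H(\C^n)$ be the set of hermitian matrices of rank at most $r$. It contains the states of rank at most $r$.

\begin{corollary}\label{rank}
Let $1\le r\le n/2$ and $k(m-1)\ge4r(n-r)-1$. Then almost every $M\in\cM$ is stably $\mathcal P_r^n$-complete.
\end{corollary}
\begin{proof}
A POVM sums to the identity, so $h_M(X)=0$ implies $\tr X=0$. Hence
\begin{align*}
\cD:=\{X\in\mathcal P_{2r}^n:\tr X=0,\ \|X\|_2=1\}
\end{align*}
represents $\Delta(\mathcal P_r^n)\setminus\{0\}$. Each $X\in\cD$ can be written as $\sum_{j=1}^{2r}\lambda_jp_j$ with mutually orthogonal rank one projections $p_j$. The vector $\lambda$ has norm one and sum zero, so it lies on a sphere of dimension $2r-2$. Given $p_1,\dots,p_{j-1}$, the projection $p_j$ ranges over a complex projective space of real dimension $2(n-j)$. By (D1) and (D2),
\begin{align*}
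\dim\cD\le2r-2+\sum_{j=1}^{2r}2(n-j)=4r(n-r)-2,
\end{align*}
and Theorem \ref{main} applies.
\end{proof}

Taking $m=n$ in Corollaries \ref{whitney} and \ref{rank} gives the bounds for von Neumann measurements stated in the abstract.

\section{Technical Results}\label{technical}

\subsection*{Proof of Lemma \ref{key}}

\begin{proof}
For $U\in Z(X)$, the matrix $U^\dagger XU$ is non-zero and has zero diagonal. Thus $Z(X)$ is empty if $m=1$, and otherwise it is the union of the finitely many semi-algebraic sets
\begin{align*}
Z_{a,b}:=\{U\in Z(X):u_a^\dagger Xu_b\neq0\},\qquad a\neq b.
\end{align*}
Permutations of the columns map these sets onto one another. By (D1) it is enough to bound the dimension of $Z_{m-1,m}$, which we may assume to be non-empty.

Let $A_j$ be the image of $Z_{m-1,m}$ under $U\mapsto(u_1,\dots,u_j)$. Then $A_0$ is a point and $A_m=Z_{m-1,m}$. Consider the map $A_j\to A_{j-1}$ that forgets $u_j$. Its fibre over $(u_1,\dots,u_{j-1})$ is identified with a subset of
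\begin{align*}
\{u\in W:\|u\|_2=1,\ u^\dagger Xu=0\},\qquad W:=\{u_1,\dots,u_{j-1}\}^\perp,
\end{align*}
and $W$ has complex dimension $m-j+1$.

Let $j\le m-1$. By the definition of $A_{j-1}$, the tuple $(u_1,\dots,u_{j-1})$ extends to a basis in $Z_{m-1,m}$. The last two vectors of this basis lie in $W$ and satisfy $u_{m-1}^\dagger Xu_m\ne0$. By Lemma \ref{sphere}, the fibre has dimension at most $2(m-j)$. For $j=m$, the fibre lies in a circle. Applying (D2) to each of the $m$ maps gives
\[
\dim Z_{m-1,m}\le\sum_{j=1}^{m-1}2(m-j)+1=m^2-(m-1).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
With $K$ as in \eqref{K}, consider the semi-algebraic set
\begin{align*}
I:=\{(\mathbf U,X)\in U(m)^k\times K:h_{\phi(\mathbf U)}(X)=0\}.
\end{align*}
By \eqref{dilation}, its fibre over $X\in K$ is $Z(X\oplus0)^k$, and $X\oplus0\neq0$. Lemma \ref{key} and (D2) give
\begin{align*}
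\dim I\le\dim\cD+km^2-k(m-1)<km^2.
\end{align*}
By (D1) and (D3), the projection $N$ of $I$ to $U(m)^k$ is Haar null. For $\mathbf U\notin N$, the map $h_{\phi(\mathbf U)}$ has no zero in $K$, so $\phi(\mathbf U)$ is stably $\cR$-complete by Lemma \ref{stable}.
\end{proof}

\begin{remark}
The POVMs may have different numbers of outcomes $m_1,\dots,m_k\ge n$. With $\prod_iU(m_i)$ in place of $U(m)^k$, the same proof applies whenever $\dim\cD<\sum_i(m_i-1)$.
\end{remark}

\appendix

\section{Measures on the Set of Measurement Schemes}\label{measure}

Two measures on $\cM$ appear in \cite{KW}. Theorem \ref{main} holds for both.

In their proof of the theorem, Kech and Wolf parametrize a POVM by an isometry $V:\C^n\to\C^m$, via $Q_j=V^\dagger e_je_j^\dagger V$, and push forward the Hausdorff measure of the manifold of $k$-tuples of isometries. The group $U(m)^k$ acts transitively and isometrically on this compact manifold. By uniqueness of the invariant measure, its top-dimensional Hausdorff measure is a constant multiple of the image of Haar measure under $U_i\mapsto V_i:=U_i^\dagger\Pi^\dagger$. Since $V_i^\dagger e_j=\Pi U_ie_j$, the resulting measure on schemes is ours, up to normalization.

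In their appendix they use the Hausdorff measure of dimension $d:=\dim\cM$ on the semi-algebraic set $\cM$ itself. Let $G\subseteq\cM$ be the semi-algebraic set of schemes $M$ for which $h_M$ has no zero in $K$. The preimage under $\phi$ of a non-empty open subset of $\cM$ is non-empty and open in $U(m)^k$, so it is not contained in the null set $N$. Hence $G$ is dense in $\cM$, and its complement lies in $\overline G\setminus G$. Every non-empty semi-algebraic set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$ \cite[Proposition 2.8.13]{BCR}. The complement of $G$ therefore has dimension less than $d$, and by (D3) its $d$-dimensional Hausdorff measure is zero.

\end{document}
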